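# The Long Way Back: The Simulation Cost of Closing the Imitation Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward moment matching promises an imitation gap linear in the horizon $T$ from demonstrations and a simulator, with no expert to query. We determine how much simulation this takes. Suppose some policy in the learner's class matches all expert moments to within $\epsilon$. With $A$ actions and $M$ simulated episodes, the minimax gap is $\Theta(\min\{T,\epsilon T^2/\log_A M\})$, for budgets from polynomial up to $A^T$.

Recoverability, which gives DAgger its linear gap, barely changes this rate. For every fixed $\alpha\in(0,1]$, the lower bound persists with $(\log_A M)^{1+\alpha}$ in the denominator on problems that are $O(1)$-recoverable for *every* bounded reward. On these problems one relabeled trajectory yields a linear gap, while simulation needs $\exp(\Omega(T^{1/(1+\alpha)}))$ episodes. In contrast, if the expert always recovers within a constant number of steps, polynomially many episodes suffice.

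## 1 Introduction

A learner that copies an expert with per-step error $\epsilon$ can lose order $\epsilon T^2$, because one mistake may lead to states that no demonstration covers (Ross and Bagnell, 2010). Swamy et al. (2021) sort the remedies by the moments they match. *On-$Q$* methods such as DAgger query the expert along the learner's rollouts and lose $O(\epsilon HT)$, where $H$ is the recoverability constant. *Reward* methods such as inverse reinforcement learning need only a simulator and lose $O(\epsilon T)$.

These bounds apply once a game has been solved to accuracy $\epsilon$, and Swamy et al. note that the reward game may be exponentially hard to solve. This leaves two basic questions. How much of the gap can a given amount of simulation close? And on recoverable problems, can a simulator efficiently replace the queryable expert?

Our main finding is that *an environment can hide the way back from a mistake even when it forgets every single action in constant expected time.* We make three contributions.

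**1. We find the optimal trade-off between simulation and compounding.** A budget of $M$ episodes divides the quadratic gap by $\Theta(\log_A M)$. The optimum is attained by a family of games interpolating between off-$Q$ and reward moment matching.

**2. We show that recoverability does not make simulation efficient.** Nearly the same lower bound holds when the recoverability constant is $O(1)$ for all bounded rewards at once. On-$Q$ methods solve these problems with $T$ expert labels.

**3. We identify a form of recoverability that does.** If every action is forgotten within a deadline of $\tau$ steps, then $A^{O(\tau)}$ times polynomially many episodes give gap $O(\epsilon\tau T)$. The exponential dependence on $\tau$ cannot be removed.

## 2 Related Work

**Efficient Inverse Reinforcement Learning.** Swamy et al. (2023) use resets to expert states, following PSDP (Bagnell et al., 2003), to obtain gap $O(\epsilon T^2)$ from polynomially many episodes. Our first algorithm is a multi-step version of their MMDP.

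The closest work is Espinosa-Dice et al. (2025), who ask when efficient imitation can avoid compounding errors under misspecification. They give a positive answer under policy completeness. They also deduce from Jia et al. (2023) that constant accuracy can require exponentially many queries. That bound gives no trade-off among $\epsilon$, $T$ and $M$, and does not address recoverable problems.

**The Value of Interaction.** Rajaraman et al. (2021) separate interactive from offline learners under recoverability. Foster et al. (2024) show that behavioral cloning is worst-case optimal for deterministic experts in the learner's class. Viano et al. (2026) and Zhang et al. (2026) study the benefit of interaction when the expert lies outside the class. Our lower bounds give the learner a simulator, the true reward and any number of demonstrations.

Rohatgi et al. (2025) trade computation against error amplification in autoregressive models by grouping tokens into chunks. Our blocks follow the same idea.

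**Mathematical Tools.** We evaluate many policies from shared random rollouts (Kearns et al., 1999), train forward in time (Ross and Bagnell, 2010; Sun et al., 2019), and hide combination locks behind rich observations (Sekhari et al., 2021). Mixtures with equal low-order moments are a standard source of statistical lower bounds (Wu and Yang, 2019). Our mixture uses complex decay rates, and its exponent reflects the growth of polynomials near a corner of a domain (Szegő, 1925).

## 3 Moment Matching on a Budget

### 3.1 Problem Definition

Consider a finite MDP with horizon $T\ge2$, actions $\{0,\dots,A-1\}$ with $A\ge2$, and unknown dynamics. The time step is part of the state. Let $d_t^\pi$ be the law of $(s_t,a_t)$ under $\pi$, and let $\rho^E_t$ be the law of $s_t$ under the expert $\pi_E$.

The learner knows a finite class $\Pi$ of Markov policies and a finite class $\mathcal F$ of moments $f(s,a)\in[-1,1]$ containing the reward $r$. Write $J_f(\pi)=\mathbb E_\pi\sum_t f(s_t,a_t)$.

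The learner receives $N$ demonstrations and runs $M$ adaptively chosen episodes. Each episode starts from the initial distribution or from a state in a demonstration. A learner with **free resets** may also start from any state it has visited.

The output $\hat\pi$ may be randomized, history dependent and outside $\Pi$, but it cannot call the simulator. The learner's **gap** is $\mathbb E[J_r(\pi_E)-J_r(\hat\pi)]$. Throughout,
$$k=\log_A M .$$

### 3.2 Misspecification and Recoverability

**Definition 1.** $\Pi$ is **$\epsilon$-matching** if some $\pi^*\in\Pi$ has $\sum_t \mathrm{TV}(d_t^{\pi^*},d_t^{\pi_E})\le\epsilon T$. It is **$\epsilon$-accurate** if some $\pi^*\in\Pi$ has $\mathbb E_\mu\,\mathrm{TV}(\pi^*(s_t),\pi_E(s_t))\le\epsilon$ for every policy $\mu$ and time $t$.

The first condition bounds the value of the reward game against all bounded moments. The second is a strong form of the assumption used to analyze DAgger.

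**Definition 2.** A problem is **$H$-recoverable for $\mathcal G$** if $|Q^{\pi_E}_f(s,a)-V^{\pi_E}_f(s)|\le H$ for all $s$, $a$ and $f\in\mathcal G$. It is **fully $H$-recoverable** if this holds for all $f$ with values in $[-1,1]$. It has **deadline $\tau$** if, from every state $s_t$, the law of $s_{t+\tau}$ does not depend on $a_t$ when the expert chooses all later actions.

Both notions come from Swamy et al. (2021), who offer a deadline as a sufficient condition for recoverability. Deadline $\tau$ implies full $2\tau$-recoverability.

We call a problem **$\epsilon$-benign** if the reward is known, $\mathcal F=\{r,-r\}$, $|\Pi|\le A^T$, and $\Pi$ is both $\epsilon$-matching and $\epsilon$-accurate.

### 3.3 Main Results

Let $\epsilon,\delta\in(0,1]$. We write $P_\delta$ for a sufficiently large fixed polynomial in $T$, $1/\delta$ and $\log(|\Pi||\mathcal F|)$. The lower bounds hold for every $N$ and every $M\ge\max\{A,T\}$. All implicit constants in the theorems are absolute.

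**Theorem 1 (The Price of Simulation).**

(a) If $N\ge P_\epsilon$ and $\max\{A^4,P_\epsilon^2\}\le M\le A^T$, there is a learner with gap $O(\min\{T,\epsilon T^2/k\})$ whenever $\Pi$ is $\epsilon$-matching.

(b) Every learner, even with free resets, has gap $\Omega(\min\{T,\epsilon T^2/k\})$ on some $\epsilon$-benign problem that is $3$-recoverable for $\mathcal F$.

**Theorem 2 (Full Recoverability).**

(a) Let $\alpha\in(0,1]$. Every learner has gap
$$\Omega\Big(\min\Big\{T,\ \frac{\alpha^2\,\epsilon T^2}{k^{1+\alpha}}\Big\}\Big)$$
on some $\epsilon$-benign, fully $O(\alpha^{-2})$-recoverable problem.

(b) Every learner with free resets has gap $\Omega(\min\{T,\epsilon T^2/2^{9\sqrt k}\})$ on some $\epsilon$-benign, fully $O(1)$-recoverable problem.

**Theorem 3 (Deadlines).** Let $2\le\tau\le T$.

(a) If $\Pi$ is $\epsilon$-accurate and the problem has deadline $\tau$, then $P_\delta$ demonstrations and $A^{4\tau}P_\delta$ episodes give gap at most $8\epsilon\tau T+\delta$.

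(b) If $M\le A^{\tau-1}/(4T^2)$, every learner has gap $\Omega(\min\{T,\epsilon T^2/\tau\})$ on some $\epsilon$-benign problem with deadline $\tau$.

| Assumption on the expert | Upper bound | Lower bound |
|---|---|---|
| None, or $3$-recoverable for $\mathcal F$ | $\epsilon T^2/k$ | $\epsilon T^2/k$ |
| Fully $O(\alpha^{-2})$-recoverable | $\epsilon T^2/k$ | $\alpha^2\epsilon T^2/k^{1+\alpha}$ |
| Deadline $\tau\le k/8$ | $\epsilon\tau T$ | |

*Table 1. Gaps on $\epsilon$-benign problems for the budgets of Theorem 1(a), up to constants and truncation at $T$.*

## 4 From Simulator Budgets to Imitation Gaps

### 4.1 Example MDPs

All our lower bounds use one MDP with an interchangeable part.

A **detour** is a time-homogeneous Markov chain that reads one input per step, *right* or *wrong*, and has an absorbing exit. Only finitely many states are reachable in finitely many steps. Let $D\ge1$ be the number of inputs read before exiting. Set $\bar D=D$ if $D\le T$, and $\bar D=\infty$ otherwise. *Random inputs* are independent, each right with probability $1/A$.

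**Definition 3.** An **$(L,\beta)$-detour** has two properties.

1. If all inputs are right, then $\mathbb E D\le L$.
2. There is a law $\nu_0$ with $\nu_0(\infty)\ge1/8$ such that, for each string $b$ of $T$ inputs, the law of $\bar D$ is pointwise at least $(1-\beta(b))\nu_0$. Here $\beta(b)\in[0,1]$ has mean at most $\beta$ under random inputs.

It has **influence $I$** if the following holds from every state. Two copies that read different first inputs, and right inputs afterwards, can be coupled to agree permanently from a time $\kappa\ge1$ with $\mathbb E\kappa\le I$.

Given an $(L,\beta)$-detour and a key $\theta\in\{0,\dots,A-1\}^T$, we define the MDP **ROAD**. Episodes begin on the road. The reward is $1$ on the road and $0$ off it.

- Each road state has a fresh hidden cue $c\sim\mathrm{Bernoulli}(\epsilon/2)$, and the expert plays $c$. Playing $c$ keeps the agent on the road. Any other action sends it to the start of the detour with probability $1/L$, and otherwise keeps it on the road.
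- Off the road, the expert plays $\theta_t$. The hidden detour reads *right* exactly when $a_t=\theta_t$. Exiting returns the agent to the road.

The class $\Pi$ contains, for each $\theta$, the policy $\pi_\theta$ that plays $0$ on the road and $\theta_t$ off it. Hidden variables are encoded in randomly named states, so ROAD is an ordinary, fully observed MDP.

**Lemma 1 (Detour Lemma).** ROAD is $\epsilon$-benign. If the detour has influence $I$, then ROAD is fully $\max\{4,2I\}$-recoverable. If $(M+1)T\beta\le1/2$, every learner has gap $\Omega(\min\{T,\epsilon T^2/L\})$ for some key and some naming of the states. When $\nu_0(\infty)=1$, this holds even with free resets.

The proof is in Sup. A.1. Since $M\ge T\ge2$, we have $2(M+1)T^2\le M^5=A^{5k}$. The condition on $\beta$ therefore holds whenever
$$\beta\le T A^{-5k}. \tag{1}$$

A queryable expert makes ROAD easy. Play action $1$ and then act uniformly at random. For $\beta\le1/2$, the episode is off the road at all times $2,\dots,T$ with probability at least $1/(32L)$. Relabeling one such trajectory reveals $\pi_\theta$, whose gap is at most $\epsilon T$.

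### 4.2 Reward Moment Upper Bounds

We prove the upper bounds with exact expectations and treat sampling error in Sup. A.2. Write $\epsilon_t=\mathrm{TV}(d_t^{\pi^*},d_t^{\pi_E})$.

**Lemma 2 (Block Upper Bound).** Let $\Pi$ be $\epsilon$-matching and let $B\in\{1,\dots,T\}$. Then $P_\delta$ demonstrations and $A^{2B}P_\delta$ episodes give gap at most $6\epsilon T^2/B+\delta$.

*Proof.* Pick a uniform residue modulo $B$, and cut the horizon at the times in $\{2,\dots,T\}$ with that residue. This gives blocks $[t_j,t_{j+1})$ of length at most $B$. Let $e_j(f)$ be the expert's expected sum of $f$ over block $j$.

We choose one policy per block, starting from the last. Let $\hat V_f$ be the value function of the policies already chosen, with value zero at time $T+1$. Let $W_f^\pi(s)$ be the value of running $\pi$ through block $j$ and those policies afterwards. Choose $\pi_j\in\Pi$ to minimize $\max_{f\in\mathcal F} U_j(\pi,f)$, where
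$$U_j(\pi,f)=e_j(f)+\mathbb E_{\rho^E_{t_{j+1}}}\hat V_f-\mathbb E_{\rho^E_{t_j}}W_f^\pi .$$
The sum $\sum_jU_j(\pi_j,r)$ telescopes to $J_r(\pi_E)-J_r(\hat\pi)$.

To bound $U_j(\pi^*,f)$, replace $\rho^E_{t_j}$ by the state law of $\pi^*$. This costs at most $2T\epsilon_{t_j}$, and nothing if $t_j=1$. The sum over the block then differs from $e_j(f)$ by at most $2\sum_{t_j\le t<t_{j+1}}\epsilon_t$. The continuation value differs by at most $2T\epsilon_{t_{j+1}}$, and not at all in the last block. Hence
$$J_r(\pi_E)-J_r(\hat\pi)\le2\sum_t\epsilon_t+4T\sum_{\text{cuts }t}\epsilon_t .$$
Each time is a cut with probability at most $1/B$, so the mean is at most $2\epsilon T+4\epsilon T^2/B$. ∎

Blocks of length one give the off-$Q$ payoff, and a single block gives the reward payoff. Theorem 1(a) follows by taking $B=\lfloor k/4\rfloor$ and $\delta=\epsilon$, since no gap exceeds $2T$.

For deterministic classes, giving up resets costs at most a factor $O(\log T)$ in the gap.

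**Lemma 3 (Reset-Free Upper Bound).** If the policies in $\Pi$ are deterministic, the bound of Lemma 2 is attained with $(AT)^{2B}P_\delta$ episodes, all started from the initial distribution.

*Proof.* Let $\bar\pi\in\Pi$ minimize the expected number of disagreements with a demonstration. This number is at most $\epsilon T$ for $\pi^*$, and hence for $\bar\pi$. So a trajectory of $\pi^*$ departs from $\bar\pi$ at most $2\epsilon T$ times on average. It departs more than $B$ times with probability at most $2\epsilon T/B$.

Define $\underline J_f(\pi)$ like $J_f(\pi)$, but give return $-T$ to trajectories with more than $B$ departures. Then $\underline J_f\le J_f$, and
$$\underline J_f(\pi^*)\ge J_f(\pi_E)-2\epsilon T-4\epsilon T^2/B .$$
It therefore suffices to minimize $\max_f[J_f(\pi_E)-\underline J_f(\pi)]$ over $\Pi$.

Let $O$ be the set of strings in $\mathbb Z_A^T$ with at most $B$ nonzero entries, so $|O|\le(AT)^B$. Draw $o\in O$ uniformly and play $a_t=\bar\pi(s_t)+o_t \bmod A$. Each trajectory with at most $B$ departures corresponds to exactly one $o$. Thus
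$$|O|\cdot\mathbf 1[a_t=\pi(s_t)\text{ for all }t]\cdot\Big(T+\sum_tf(s_t,a_t)\Big)$$
is an unbiased estimate of $T+\underline J_f(\pi)$ for every $\pi$ and $f$. ∎

### 4.3 Reward Moment Lower Bound

Consider a **counter** that falls by $1$ on a right input and rises by $2$ on a wrong one. Under random inputs, $A^{-x/2}$ is a supermartingale in the counter's value $x$, because
$$A^{-1/2}+(1-A^{-1})A^{-1}\le2^{-1/2}+\tfrac14<1 .$$
It follows that
$$\Pr[\text{the counter ever reaches }0\text{ from }x]\le A^{-x/2}. \tag{2}$$

*Proof of Theorem 1(b).* Start the counter at $n=\lceil10k\rceil$ and exit at $0$. By (2), this is an $(n,A^{-n/2})$-detour with $\nu_0(\infty)=1$, and (1) holds. A mistake on the road costs the expert at most $1$ in expectation. A mistake off the road delays its return by three steps. So ROAD is $3$-recoverable for $\{r,-r\}$, and Lemma 1 applies. ∎

## 5 Recoverability in Simulation

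The counter is not fully $O(1)$-recoverable. After one wrong input it stays three units too high until it exits, and a bounded reward can detect this at every step. Full recoverability requires the entire state to forget each action in constant expected time.

We meet this requirement with two devices. A slow clock writes to a long-lived memory only with small probability. Such a memory would still leak a weak signal about the key, so we use a random decay rate to cancel that signal exactly.

### 5.1 A Slow Gate

The **gate** is a slowed counter with level $x\ge0$. At each step it moves with probability $2^{-x}$, using an independent coin. A move goes to $\max\{x-1,0\}$ on a right input and to $x+2$ on a wrong one. The gate is *open* when $x=0$.

**Lemma 4 (Gate Lemma).**

(a) Under random inputs, a gate started at $0$ is open for more than $n$ steps in total with probability at most $A^{-n/3}$.

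(b) Two gates start at the same level, share their coins, read different first inputs, and then read right inputs. Let $\Delta=0$ if the first step is not a move. Otherwise let $\Delta$ be the number of further steps until both are open. Then $\mathbb E\Delta\le9$.

*Proof.* (a) Above level $0$, the moves are those of the counter. By (2), an open gate is open again at some later step with probability at most $A^{-1}+(1-A^{-1})A^{-1}\le A^{-1/3}$. This must happen $n$ times.

(b) On right inputs, a gate at level $j$ opens in mean time $\sum_{i=1}^j2^i\le2^{j+1}$ and then stays open. Hence $\mathbb E\Delta\le2^{-x}(2^{x+3}+2^x)=9$. ∎

### 5.2 A Register with No Early Signal

The **register** holds a complex number $\xi$ with $|\xi|\le1$. It changes only when it receives a *tick*. Its mean will be exactly constant for $n$ ticks, although it is likely to be erased within $O(\alpha^{-2}n^{1+\alpha})$ ticks.

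**Lemma 5 (Register Lemma).** Let $n\ge1$, $\alpha\in(0,1]$ and $\sigma=\alpha^2/2$. There is a finitely supported random triple $(\xi_0,\gamma,\lambda)$ with
$$|\xi_0|=1,\qquad|\lambda|\le1,\qquad\tfrac15(8n)^{-(1+\alpha)}\le\gamma\le1,$$
and with the following property. Draw the triple once and start the register at $\xi_0$. Let each tick *strike* independently with probability $\gamma$. A strike sets the register to $0$ with probability $\sigma$, and otherwise multiplies it by $\lambda$. Then the value $\xi_j$ after $j$ ticks satisfies
$$\mathbb E\,\xi_j=\Big(1-\frac1{8n}\Big)^n\ge\frac78\qquad\text{for all }0\le j\le n .$$

*Proof.* Using the principal branch, define for $0<|w|\le1$
$$g(w)=\frac{(1-w)^{1+\alpha}}{w},\qquad w_0=1-\frac1{8n},\qquad h(w)=g(w_0)-g(w).$$
For $w=e^{i\phi}$ with $0\le\phi<2\pi$,
$$-g(w)=\big(2\sin\tfrac\phi2\big)^{1+\alpha}\,e^{i(1-\alpha)(\pi-\phi)/2}.$$
Thus $\operatorname{Re}(-g(w))\ge\sin(\alpha\pi/2)\,|g(w)|\ge\alpha|g(w)|$. Also $(8n)^{-(1+\alpha)}\le g(w_0)\le1$. So on the unit circle,
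$$\operatorname{Re}h\ge\alpha|h|,\qquad(8n)^{-(1+\alpha)}\le|h|\le5 .$$

For $|w|=1$, set
$$\xi_0=w^n,\qquad\gamma=\frac{|h(w)|}{5},\qquad\lambda=\frac{1-\alpha\,h(w)/|h(w)|}{1-\sigma}.$$
The bounds on $\gamma$ are immediate. We have $|\lambda|\le1$ because
$$\big|1-\alpha h/|h|\big|^2\le1-2\alpha^2+\alpha^2\le(1-\sigma)^2 .$$
Given $w$, each tick multiplies the mean of the register by
$$z(w)=1-\gamma+\gamma(1-\sigma)\lambda=1-\tfrac\alpha5h(w).$$

The last expression extends $z$ to the unit disk, where its only singularity is a simple pole at $0$. For $j\le n$, the function $w^nz(w)^j$ is therefore analytic in the disk and continuous on its closure. Draw $w$ on the circle from the Poisson kernel at $w_0$. Since $z(w_0)=1$, the Poisson integral formula gives
$$\mathbb E\,\xi_j=\mathbb E\,[w^nz(w)^j]=w_0^n .$$
By Carathéodory's theorem, a finitely supported law on the circle has the same $n+1$ expectations. Finally, $w_0^n\ge7/8$ by Bernoulli's inequality. ∎

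### 5.3 Full Recoverability Lower Bounds

*Proof of Theorem 2(a).* Let $n=\lceil15k\rceil$ and $\ell=200\,\alpha^{-2}(8n)^{1+\alpha}$, so that $\gamma\sigma\ge20/\ell$ always.

The detour consists of a *depth* $y$, a gate and a register. To *restart* means to open the gate and draw a fresh register from Lemma 5. The detour begins with a restart at depth $1$ and exits at depth $0$. Each step is one of two kinds.

- With probability $p_y=2^{-y}/\ell$, the step is an **audit**. The depth rises by one with probability $\frac27(1+\operatorname{Re}\xi)$ and otherwise falls by one. A restart follows.
- Otherwise, the register receives a tick if the gate is open. The gate then reads the input.

We index all coins by time, and bound the duration, the signal and the influence in turn.

*Duration.* On right inputs, the gate stays open after a restart. The register survives to the next audit with probability at most $p_y/(\gamma\sigma)\le1/20$. So the depth rises with probability at most $\frac27\cdot\frac{21}{20}=0.3$.

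Each audit thus multiplies the mean of $2^y$ by at most $0.3\cdot2+0.7/2=0.95$. The mean wait for an audit is $\ell2^y$. Summing the geometric series,
$$\mathbb E[\text{time to exit after a restart at depth }y]\le20\,\ell\,2^y. \tag{3}$$
We may take $L=40\ell$.

*Signal.* Call the $T$ inputs and the gate coins *good* if, for every starting time, a gate started open at that time is open for at most $n$ of the remaining steps. By Lemma 4(a), this fails under random inputs with probability at most $TA^{-n/3}\le TA^{-5k}$.

Condition on good inputs and gate coins, on all past audit times and outcomes, and on the time of the next audit. The number of ticks since the last restart is then fixed and at most $n$. The current register's triple and coins are independent of everything conditioned on. By Lemma 5, the depth rises with probability exactly
$$q=\tfrac27(1+w_0^n)\ge\tfrac{15}{28}.$$

So the depth process has the same law for all good inputs and gate coins. Let $\nu_0$ be the resulting law of $\bar D$. A walk that starts at $1$ and rises with probability $q$ avoids $0$ forever with probability $1-(1-q)/q\ge2/15$. Hence $\nu_0(\infty)\ge1/8$. Taking $\beta(b)$ to be the probability of failing to be good given the inputs $b$, we obtain Definition 3 and (1).

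*Influence.* Run two copies from any common state, with shared coins, different first inputs, and right inputs afterwards. First suppress audits, and let $\kappa_0\ge1$ be the first time at which the copies agree.

Their ticks can differ only during the $\Delta$ steps of Lemma 4(b). The strike coins are independent of $\Delta$, so the registers separate with probability at most $9\gamma$. If they do, both gates are open once those steps have passed. Each further step then erases both registers with probability $\gamma\sigma$. Therefore
$$\mathbb E\kappa_0\le1+9+\frac{9\gamma}{\gamma\sigma}=10+\frac9\sigma .$$

Now restore audits. The time of the first audit is independent of $\kappa_0$, so it comes before $\kappa_0$ with probability at most $p_y\,\mathbb E\kappa_0$. If it does not, the copies agree from time $\kappa_0$ on. If it does, both restart at depth at most $y+1$. By (3), both then reach the exit within a further mean time of $2\cdot20\,\ell\,2^{y+1}=80/p_y$. Thus
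$$\mathbb E\kappa\le81\,\mathbb E\kappa_0=O(\alpha^{-2}). \tag{4}$$

Since $L=O(\alpha^{-2}k^{1+\alpha})$, Lemma 1 completes the proof. ∎

Free resets let a learner probe one draw of the register repeatedly, which undoes the cancellation. For them we use the depth and the gate alone.

*Proof of Theorem 2(b).* Let $m=\lceil\sqrt{20k}\rceil\ge5$ and $\ell=2^{m+3}$. Remove the register. A restart now puts the gate at level $m$, and the detour begins at depth $m$. An audit lowers the depth if the gate is open and raises it otherwise.

On right inputs, a restarted gate opens in mean time at most $2^{m+1}$. An audit comes earlier with probability at most $1/4$. So (3) still holds, and we may take
$$L=20\,\ell\,2^m=O(2^{9\sqrt k}).$$
The argument for (4) applies with $\mathbb E\kappa_0\le10$, so the influence is at most $810$.

Under random inputs, (2) shows that each audit lowers the depth with probability at most $q=A^{-m/2}\le1/4$, given the history up to the preceding restart. Since $2\sqrt q\le1$, the quantity $q^{y/2}$ is a supermartingale along the audits. The detour therefore exits with probability at most $q^{m/2}\le A^{-5k}$. Apply Lemma 1 with $\nu_0(\infty)=1$. ∎

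In words, for $\epsilon\le1/T$, every budget polynomial in $T$ leaves a gap of $\epsilon T^{2-o(1)}$, even with full recoverability and free resets.

### 5.4 Deadline Performance Bounds

Under a deadline, the learner can work forward in time. It matches reward moments on the current block and short-horizon value moments for the next one.

*Proof of Theorem 3(a).* If any policy runs before time $t$ and the expert runs afterwards, then $s_{t+\tau}\sim\rho^E_{t+\tau}$. To see this, replace the actions at times $t-1,t-2,\dots,1$ by expert actions, in that order. By the deadline, no replacement changes the law of $s_{t+\tau}$.

Cut the horizon into blocks $[t_j,t_{j+1})$ of length $\tau$, the last possibly shorter, and define $e_j(f)$ as before. Let $G_j(\rho,\pi,f)$ be the expected sum of $f$ over block $j$ when $\pi$ starts from the state law $\rho$.

Let $\rho_j$ be the law of $s_{t_j}$ under the policies already chosen. Let $\rho_j^\pi$ be the law of $s_{t_{j+1}}$ if $\pi$ runs next. Choose $\pi_j\in\Pi$ to minimize $X_j(\pi)+Y_j(\pi)$, where
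$$X_j(\pi)=\max_{f\in\mathcal F}\big|G_j(\rho_j,\pi,f)-e_j(f)\big|,$$
$$Y_j(\pi)=\max_{\pi'\in\Pi,\,f\in\mathcal F}\big|G_{j+1}(\rho_j^\pi,\pi',f)-G_{j+1}(\rho^E_{t_{j+1}},\pi',f)\big| .$$
We set $Y_j=0$ for $j=0$ and for the last block.

Start $\pi^*$ and the expert from any state law that a policy can produce. By $\epsilon$-accuracy, they can be coupled to agree for $\tau$ steps except with probability $\epsilon\tau$.

Starting from $\rho_j$, the expert ends a full block at $\rho^E_{t_{j+1}}$. This gives $Y_j(\pi^*)\le2\epsilon\tau^2$. Starting instead from $\rho^E_{t_j}$, and taking $\pi'=\pi^*$ in $Y_{j-1}$, gives $X_j(\pi^*)\le Y_{j-1}(\pi_{j-1})+2\epsilon\tau^2$. Hence
$$X_j(\pi_j)+Y_j(\pi_j)\le Y_{j-1}(\pi_{j-1})+4\epsilon\tau^2 .$$
Summing over blocks, the gap is at most $\sum_jX_j(\pi_j)\le4\epsilon\tau^2\lceil T/\tau\rceil\le8\epsilon\tau T$. ∎

*Proof of Theorem 3(b).* Let the detour exit after $\tau-1$ consecutive right inputs. Then ROAD has deadline $\tau$. Apply Lemma 1 with $L=\tau-1$, $\beta=TA^{-(\tau-1)}$ and $\nu_0(\infty)=1$. ∎

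## 6 Discussion

### 6.1 What the Bounds Leave Open

Our upper bounds count episodes. They assume that a game over $\Pi$ can be solved once its payoffs have been estimated. Our lower bounds concern policies that do not call the simulator at deployment.

For a fixed full recoverability constant $H$, we determine the exponent of $\log_A M$ only to within $O(H^{-1/2})$. With both full recoverability and free resets, we rule out polynomial budgets but not quasi-polynomial ones.

### 6.2 Takeaways

The bounds of Swamy et al. (2021) assume an equilibrium oracle, and our results give its price in the reward game. In the worst case, halving the gap requires squaring the number of episodes, up to constants. The quadratic gap of efficient inverse reinforcement learning can be improved by only a logarithmic factor at polynomial cost.

Recoverability serves the two kinds of feedback differently. A queryable expert shows the learner the way back, so a short expected recovery time is enough. A simulator leaves the learner to search, and that search can take nearly exponentially long under the same condition. A deadline on recovery makes the search local.

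# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

**Naming the states.** The visible part of a state is the time and whether the agent is on the road. For each visible part, take a large pool of tags. Split it uniformly at random into equal classes, one for each possible hidden value. A state consists of its visible part and a tag drawn uniformly from the class of its hidden value. The state determines the hidden value, so this is an MDP with a deterministic Markov expert. Neither $r$ nor $\Pi$ depends on the tags.

At most $(N+M+1)T$ tags are drawn during the demonstrations, training and one test episode. As the pools grow, the probability of drawing any tag twice tends to zero. Until that happens, symmetry makes each new tag uniform among the unused tags of its pool, whatever the hidden values are.

Up to an arbitrarily small total variation error, the tags are therefore independent noise. We treat them as part of the learner's randomness, and choose the pools large enough that this error costs at most half of the bound below.

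**ROAD is benign.** The policy $\pi_\theta$ disagrees with the expert only on road states with cue $1$. Under any policy, these have probability at most $\epsilon/2$ at each time. So $\Pi$ is $\epsilon$-accurate.

Under $\pi_\theta$, a detour begins at any given time with probability at most $\epsilon/(2L)$, and all its inputs are right. The agent is thus off the road at time $t$ with probability at most
$$\frac{\epsilon}{2L}\sum_{j\ge1}\Pr[D\ge j]\le\frac\epsilon2 .$$
Hence $d_t^{\pi_\theta}$ and $d_t^{\pi_E}$ share mass at least $(1-\epsilon/2)^2\ge1-\epsilon$, on road states with cue $0$ and action $0$. So $\Pi$ is $\epsilon$-matching.

**Recoverability.** Couple two runs from the same state that differ in their first action and then follow the expert. For any $f$ with values in $[-1,1]$, their expected returns differ by at most twice the expected number of steps at which their state-action pairs differ. From a road state, this number is at most $1+L^{-1}\mathbb ED\le2$. From an off-road state, it is at most $I$.

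**The gap in a null environment.** Define a null environment in which every detour has an independent duration drawn from $\nu_0$, whatever actions are played. It does not depend on $\theta$. Neither do the demonstrations, which never leave the road.

In the test episode, the learner cannot see the cue, so each road action is a mistake with probability at least $\epsilon/2$. One of its first $\lfloor T/2\rfloor$ actions therefore takes it off the road with probability at least
$$1-\Big(1-\frac{\epsilon}{2L}\Big)^{\lfloor T/2\rfloor}=\Omega\big(\min\{1,\epsilon T/L\}\big).$$
With probability at least $1/8$ it never returns, and it then loses at least $T/2$. The expert earns $T$. So the gap in the null environment is $\Omega(\min\{T,\epsilon T^2/L\})$.

**Transfer to ROAD.** Fix the learner's randomness and the demonstrations. Consider any transcript of the cues, actions and visible states in the $M$ training episodes and the test episode. It contains at most $(M+1)T$ detours.

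During a detour, the learner sees only that it is still off the road. So when the $i$th detour begins, the transcript so far determines the actions that the learner will play for as long as the detour lasts. Pad this plan to length $T$, and pad $\theta$ with $T$ unused symbols. Comparing the plan with the key gives an input string $b_i(\theta)$.

By Definition 3, the probability of the transcript under key $\theta$ is at least its null probability times
$$\prod_i\big(1-\beta(b_i(\theta))\big)\ge1-\sum_i\beta(b_i(\theta)).$$
For a fixed transcript and a uniform key, each $b_i(\theta)$ is a string of random inputs. The right side therefore has mean at least $1-(M+1)T\beta\ge1/2$.

Averaged over the key, every transcript thus keeps at least half of its null probability. Losses are nonnegative, so the average gap is at least half of the null gap. Some key and naming attain at least the average.

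**Free resets.** Suppose $\nu_0(\infty)=1$, so random inputs exit within $T$ steps with probability at most $\beta$. Fix a transcript of the null environment. Its off-road transitions form a forest with at most $(M+1)T$ edges, rooted at the entries into detours.

Draw a uniform key, and independent detour randomness for every root and edge. Along each path from a root the times are distinct, so the inputs are random. By a union bound, no edge is an exit with probability at least $1/2$. In that event ROAD produces the same transcript, and we conclude as before. ∎

### A.2 Sampling Error

We show that the quantities in Lemmas 2 and 3 and Theorem 3(a) can be estimated within the stated budgets. Fix an accuracy $\eta>0$.

Every quantity involving the expert is the mean of a function of one demonstration, bounded by $T$ in absolute value. The function is one of the following:

- the sum of some $f\in\mathcal F$ over an interval;
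- the number of disagreements with some $\pi\in\Pi$;
- the expected sum of some $f\in\mathcal F$ over an interval, when a concatenation of policies from $\Pi$ starts from the demonstration's state at the beginning of that interval.

There are at most $3T^2|\mathcal F||\Pi|^T$ such functions, all fixed in advance. By Hoeffding's inequality and a union bound, polynomially many demonstrations estimate all their means to within $\eta$. We may therefore replace each $\rho^E_t$ by the empirical law of the demonstrations, to which the learner can reset.

The remaining expectations are estimated from fresh episodes for each block. The candidates being compared differ only in a window of $W$ steps, where $W\le B$ in Lemma 2 and $W\le2\tau$ in Theorem 3(a). Play uniformly inside the window and follow the policies already chosen outside it.

For a candidate $\pi$, weight the return by $\prod_tA\,\pi(a_t\mid s_t)\le A^W$, with the product taken over the window. This estimate is unbiased. Each estimate is indexed by at most two policies and one moment, so Hoeffding's inequality gives accuracy $\eta$ for all of them from $A^{2W}$ times polynomially many episodes. The same argument applies in Lemma 3, where the weights are at most $(AT)^B$.

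Errors of size $\eta$ add $O(T\eta)$ to each of the three bounds. Take $\eta$ to be a small constant multiple of $\delta/T$, and take the total failure probability to be $\delta/(4T)$. Since no gap exceeds $2T$, the expected gap grows by at most $\delta$. ∎
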